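# Dynamic Fees versus Adaptive Curves: Tight Bounds on Price Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

An Automated Market Maker (AMM) can react to order flow by moving its bonding curve or by changing its fees. Nadkarni, Kulkarni and Viswanath showed that a curve moved by a Kalman filter tracks a hidden price far better than a static curve without fees. We determine how much of this advantage fees can recover.

We work in their Lognormal model, with volatility $\sigma$ per step and trader noise $\eta\ge\sigma$, and measure the long-run mean squared error of the pool's marginal log price. The adaptive curve has error $\Theta(\sigma\eta)$. Consider instead a pool that has liquidity at every price, whose price moves only through trades, and whose marginal fee rate does not rise with order size. Its least possible error, over all dynamic fee and liquidity policies, is $\Theta(\sigma^{2/3}\eta^{4/3})$ without a price oracle and $\Theta(\sigma^{4/5}\eta^{6/5})$ with a perfect one. For small $\sigma/\eta$, the adaptive curve with no oracle therefore beats every such policy, even one that knows the price.

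We also find the optimal order for fee rates that rise with order size, show that the gap widens when a fixed fraction of traders are perfectly informed, and give the exact asymptotic error of the best constant proportional fee.

## 1 Introduction

An AMM learns the value of an asset from the traders who use it. The same traders move its price, and their valuations are noisy. This paper studies the conflict between admitting traders in order to learn and excluding them in order to stay accurate.

**Adaptive curves.** Nadkarni, Kulkarni and Viswanath [14] avoid the conflict by re-centering the bonding curve at a Kalman estimate after every trade. Their Theorem 4 compares this design with a static curve over a block of $T$ trades. The adaptive price has mean squared error $\eta^2\sigma^2/(T\sigma^2+\eta^2)$. The static price equals the last trader's valuation and has error $\eta^2$. When the external price moves at every step, the same filter has long-run error about $\sigma\eta$.

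**Dynamic fees.** The static pool in that comparison charges nothing. Real pools charge fees, and a fee filters the order flow, since only traders who disagree enough with the pool will trade. Uniswap v4 lets a pool change its fees before every swap, separately in each direction. Liquidity providers (LPs) can also add and remove liquidity. Neither action changes the marginal price directly. We ask how accurate a pool can become with these tools alone.

**Why the pool price matters.** Other contracts read the marginal price as an oracle. It also determines the pool's reserves, so its error measures how far LPs are from their intended portfolio. Our bounds concern this price. They do not apply to a separately stored statistic, such as a time-weighted average, which has no effect on reserves.

### 1.1 Our contributions

The table gives the least long-run error as $\sigma/\eta\to0$. The fee rows assume liquidity at every price and a marginal fee rate that does not rise with order size. In the last column, a fixed fraction $\alpha\in(0,1)$ of traders see the price exactly.

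| Design | Lognormal model | With arbitrageurs |
|---|---|---|
| Static curve, no fee | $\eta^2$ [14] | $(1-\alpha)\eta^2$ |
| Constant proportional fee | $\sim\dfrac{\pi^2\eta^2}{48\log(\eta/\sigma)}$ | not studied |
| Dynamic fees, no oracle | $\Theta(\sigma^{2/3}\eta^{4/3})$ | $\Theta_\alpha(\sigma\eta)$ |
| Dynamic fees, perfect oracle | $\Theta(\sigma^{4/5}\eta^{6/5})$ | $\Theta_\alpha(\sigma\eta)$ |
| Adaptive curve, no oracle | $\sim\sigma\eta$ (filter of [14]) | $\Theta_\alpha(\sigma^2)$ |

**An inequality between activity and error** (Section 4). We bound a weighted count of a pool's trades by its squared error (Theorem 2). This count controls both how fast the pool learns and how often a trade leaves it near the right price.

**Optimal dynamic fees** (Sections 5.1 and 5.2). We prove matching upper and lower bounds with and without an oracle (Theorems 3 and 4). They extend to fee rates that rise with order size, and determine how steep the rise must be to match the adaptive curve.

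**Arbitrageurs** (Section 5.3). Perfectly informed traders help both designs, but they widen the ratio between the two errors to order $\eta/\sigma$ (Theorem 5).

**Constant fees** (Section 6). The best constant proportional fee gains only a logarithmic factor over no fee. We find the exact leading constant (Theorem 6).

## 2 Related work

**Adaptive market makers.** The closest work is [14], whose model and error measure we use. Like ZeroSwap [13], it builds on Glosten and Milgrom [9]. Amini and Feinstein [1] study curves moved by an external oracle. All these designs can change the quoted price without a trade, which is the ability whose value we measure.

**Fees.** Evans, Angeris and Chitra [7] weigh arbitrage losses against portfolio tracking error under a constant fee. Milionis, Moallemi and Roughgarden [12] compute the stationary mispricing under a constant fee and relate it to arbitrage profit. In both models, the traders who move the price know its true value.

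Baggiani, Herdegen and Sánchez-Betancourt [3] optimize dynamic fees for revenue, with an optional quadratic penalty on mispricing. Their reference price is observed, and each trade moves the pool by one grid step. They find that fees linear in inventory, sometimes negative, perform well, and our upper bounds use schedules of that shape. Other work selects fees for LP returns [5, 8] or makes them depend on trade size [11]. We know of no earlier tight bounds on price accuracy over all dynamic fee policies when valuations are noisy.

**Filtering and control.** Balancing estimation error against a given cost per observation is a classical problem [6]. So is controlling a random walk by occasional resets [2], and the quartic test function in Lemma 7 is standard in that setting. Appendix C uses the van Trees method [16], developed for filtering in [15]. In our problem neither observations nor resets have a given cost. The new step, Theorem 2, derives a cost for both from the displacement that trades cause.

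## 3 Preliminaries and model

**External price and traders.** We use the Lognormal model of [14] and write all prices in logarithms. The external price $v_t$ and the valuation $z_t$ of the trader arriving at step $t$ satisfy
$$v_t=v_{t-1}+\sigma\xi_t,\qquad z_t=v_t+\eta\zeta_t,$$
where all $\xi_t,\zeta_t$ are independent standard normals. The pool's marginal log price after step $t$ is $p_t$, and $p_0=v_0=0$. We write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail.

**Pool and fees.** Before step $t$, the pool posts a demand curve $g$, which gives its asset reserve as a function of log price. The curve is continuous and strictly decreasing on $\mathbb R$, as it is when the pool contains a full-range position. It may change between steps, but its operating point stays at $p=p_{t-1}$.

The pool also posts fixed charges $f^\pm\in[0,\infty]$ and marginal fee rates $\gamma^\pm:[0,\infty)\to\mathbb R$, continuous and bounded below. A buyer who moves the price to $u>p$ pays
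$$f^++\int_p^u e^{\ell+\gamma^+(\ell-p)}\,|dg(\ell)|.$$
A seller who moves it to $u<p$ receives
$$-f^-+\int_u^p e^{\ell-\gamma^-(p-\ell)}\,|dg(\ell)|.$$
Fees are kept outside the reserves. Negative rates are rebates, and an infinite charge closes that side.

**Steepness.** The fees have *steepness at most* $\lambda\ge0$ if
$$\gamma^\pm(d')-\gamma^\pm(d)\le\lambda(d'-d)\qquad\text{for all }d'\ge d\ge0.$$
Throughout, $k=1/(1+\lambda)$. The main case is $\lambda=0$, or $k=1$, which we call *non-progressive*. It includes proportional fees, directional fees, gas charges and volume discounts.

**Trade actions.** Each trader trades at most once, values the asset at $e^{z_t}$, and maximizes surplus. Ties are broken by a fixed rule. Let $\tau(z)$ be the pool price left by a trader with valuation $z$.

**Lemma 1.** *There are thresholds $b\le a$, possibly infinite, such that the trader sells if $z<b$, abstains if $b<z<a$, and buys if $z>a$. If $z<z'$ both buy or both sell, then $\tau(z')-\tau(z)\ge k(z'-z)$.*

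*Proof.* A best response exists because surplus is upper semicontinuous in $u$ and eventually decreases in both directions. Adding the optimality inequalities for $z<z'$ gives
$$(e^{z'}-e^z)\big(g(\tau(z))-g(\tau(z'))\big)\ge0.$$
Hence $\tau$ is nondecreasing, which gives the thresholds. A buyer stops where $z=u+\gamma^+(u-p)$, and a seller stops where $z=u-\gamma^-(p-u)$. Either equation gives $z'-z\le(1+\lambda)(\tau(z')-\tau(z))$. ∎

**Policies.** A *fee policy* chooses the curve and the fees at every step. It knows the model parameters and the time, and may use an independent random seed.

- An *oracle-free* policy sees only past trades. It therefore learns $z_t$ when a trade occurs, and otherwise learns only that the trader abstained.
- An *informed* policy also sees $v_1,\dots,v_t$ and $z_1,\dots,z_{t-1}$ before step $t$.

Every oracle-free policy is a special case of an informed one.

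**Objective.** The *error* and the *participation rate* of a policy are
$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E(p_t-v_t)^2,\qquad \rho=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T P(\text{trade at }t).$$
We impose no profit constraint, so the lower bounds cover subsidized pools as well as zero-profit ones.

**The adaptive benchmark.** An oracle-free *adaptive curve* may also reset $p_t$, after each step, to any function of the trading history. Algorithm 1 of [14], run on log prices, resets it to the Kalman estimate. Its error is the steady-state variance $P$, which solves $P^2+\sigma^2P=\sigma^2\eta^2$. Thus $P\le\sigma\eta$, and $P\sim\sigma\eta$ as $\sigma/\eta\to0$.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 An inequality between activity and error

Let $A_t^+=(a_t-v_t)/\eta$ and $A_t^-=(v_t-b_t)/\eta$ be the standardized thresholds at step $t$. Define
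$$q_t^\pm=\bar\Phi(A_t^\pm),\qquad w_t^\pm=1+\max(A_t^\pm,0),\qquad h_t=q_t^+(w_t^+)^2+q_t^-(w_t^-)^2.$$
A closed side contributes zero to $h_t$. The numbers $q_t^\pm$ are the probabilities of a buy and a sell, so $h_t$ counts trades and gives extra weight to unlikely ones. The *activity* of a policy is
$$H=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T Eh_t .$$
In particular, $H\ge\rho$.

**Theorem 2.** *If $0<\sigma\le k\eta$, every informed fee policy of steepness at most $\lambda$ satisfies*
$$H\le C\left(\frac{\mathcal E}{(k\eta)^2}+\frac{\sigma}{k\eta}\right).$$

**Why high fees do not evade the bound.** Take $k=\eta=1$. A trade beyond a large threshold $A$ carries Fisher information about $A^2$, yet a proportional fee lets it move the pool by only about $1/A$. High fees therefore seem to offer information almost for free, and the inequality does fail for a single step.

The cost comes later, because the pool keeps its displacement while it waits for the next rare trade. The proof in Appendix A accounts for this waiting cost with a logarithmic potential.

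## 5 Optimal dynamic fees

### 5.1 Fees without an oracle

**Theorem 3.** *Let $\lambda\ge0$ and $0<\sigma\le k\eta$. The infimum of $\mathcal E$ over oracle-free fee policies of steepness at most $\lambda$ lies between $c$ and $C$ times*
$$\max\left\{(k\sigma)^{2/3}\eta^{4/3},\ \sigma\eta\right\}.$$
*In particular, the optimal error of non-progressive fees is $\Theta(\sigma^{2/3}\eta^{4/3})$.*

The upper bound uses two schedules. *Closed* has $f^\pm=\infty$. *Open*$(m)$ has $f^\pm=0$ and
$$\gamma^+(d)=\lambda(d+p-m),\qquad \gamma^-(d)=\lambda(d+m-p).$$
Its response is $\tau(z)=m+k(z-m)$, which reveals $z$. For $\lambda=0$ this is simply a zero fee. For $\lambda>0$ it pays a rebate for moves toward $m$.

> **Algorithm 1: Learn, search, hold**
>
> Parameters: integers $n\le N$ and a tolerance $\delta$. Start with $m=0$. In each epoch of $N$ steps:
>
> 1. **Learn.** Post Open$(m)$ for $n$ steps. Then set $m$ to the mean of these $n$ valuations.
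> 2. **Search.** Post Open$(m)$ until a step ends with $|p_t-m|\le\delta$, or the epoch ends.
> 3. **Hold.** Post Closed for the rest of the epoch.

**Interpreting the exponent.** Take $\eta=1$. Locating the price within $\delta$ takes about $\delta^{-2}$ trades, each causing squared error about $k^2$. The estimate goes stale after $\delta^2/\sigma^2$ steps. The resulting error is about $\delta^2+k^2\sigma^2/\delta^4$, whose minimum has order $(k\sigma)^{2/3}$. Appendices B and C prove the two bounds.

### 5.2 Fees with a perfect oracle

An oracle removes the need to learn. The pool must still wait for a trader who happens to leave it at the right price.

**Theorem 4.** *Let $\lambda\ge0$ and $0<\sigma\le k\eta$. The infimum of $\mathcal E$ over informed fee policies of steepness at most $\lambda$ lies between $c$ and $C$ times*
$$(k\eta)^{6/5}\sigma^{4/5}.$$
*Moreover, every such policy satisfies $\mathcal E\ge c\rho\,(k\eta)^2$.*

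The upper bound is Algorithm 1 with $n=0$ and with $m$ read from the oracle at the start of each epoch.

**Accuracy requires turning traders away.** For non-progressive fees, the static error $\eta^2$ of [14] persists in order under every policy that serves a constant fraction of traders. Algorithm 1 with $\lambda=0$ is closed most of the time when $\sigma\ll\eta$, and Theorem 4 shows that low participation is unavoidable. The adaptive curve serves every trader.

**How steep a fee must be.** An oracle-free policy can reach error $O(\sigma\eta)$ exactly when $1+\lambda=\Omega((\eta/\sigma)^{1/2})$. With an oracle, the condition is $1+\lambda=\Omega((\eta/\sigma)^{1/6})$. In both cases the fee rate must rise with size far faster than the pool's own price does.

Some restriction on steepness is needed for any separation. If $K$ is the steady-state Kalman gain, the schedule $\gamma^\pm(d)=(1/K-1)d$ gives $p_t=p_{t-1}+K(z_t-p_{t-1})$, which is the Kalman recursion.

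### 5.3 Adding arbitrageurs

Perfectly informed traders might be expected to close the gap, since they can put the pool at the right price. Suppose each trader is independently an *arbitrageur* with probability $\alpha$, meaning that $\zeta_t=0$. Otherwise $\zeta_t$ is standard normal. No policy sees the current trader's type in advance.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and let $\sigma/\eta\to0$. The optimal error of non-progressive fee policies is $\Theta_\alpha(\sigma\eta)$, with or without an oracle. The optimal error of oracle-free adaptive curves is $\Theta_\alpha(\sigma^2)$.*

Any schedule that admits an arbitrageur also admits at least half of the noisy traders. An adaptive curve can undo their effect on the price at once, while a fee policy must wait for another trade.

## 6 Implications for pools with a constant fee

Many pools charge one proportional fee in both directions. In our notation, $f^\pm=0$ and $\gamma^\pm\equiv\gamma\ge0$. Then $p_t$ is the point of $[z_t-\gamma,z_t+\gamma]$ nearest to $p_{t-1}$.

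**Theorem 6.** *In the model of Section 3, as $\sigma/\eta\to0$,*
$$\inf_{\gamma\ge0}\mathcal E=\left(\frac{\pi^2}{48}+o(1)\right)\frac{\eta^2}{\log(\eta/\sigma)}.$$
*This value is attained asymptotically by $\gamma=2\eta\big(\sqrt{\log(\eta/\sigma)}-1\big)$.*

With noisy traders, a fee thus improves accuracy, but only logarithmically. A large fee makes the pool respond to extreme valuations alone. The factor $\pi^2$ comes from a logistic law, as it does for the midrange of a normal sample [10].

## 7 Conclusion and Future Work

**Scope.** For pools with liquidity at every price and non-progressive fees, the accuracy advantage found in [14] survives arbitrary fee and liquidity policies, a perfect oracle, and the presence of arbitrageurs. Our constructions show that the bounds are tight. We do not claim that they satisfy the zero-profit condition.

**Sharp constants.** We have not optimized the constants in Theorems 2–5, so the separations are statements about small $\sigma/\eta$. Exact constants would show when they become material in practice.

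**Order splitting.** Each trader acts once in this model. Steep fees and adaptive curves can both reward splitting an order, and their best accuracy against such traders is not determined here.

## A Proof of Theorem 2

**Conventions for all appendices.** The lower bounds use the fee model only through Lemma 1. Its conclusion, and the responses in our constructions, are preserved when all log prices are divided by $\eta$. We therefore set $\eta=1$. In lower bounds we may assume $\mathcal E<\infty$. Put
$$x_t=\frac{p_t-v_t}{k},\qquad s=\frac\sigma k\le1,\qquad y_t=x_{t-1}-s\xi_t,\qquad r=\frac{\mathcal E}{k^2}.$$
Thus $y_t$ is the scaled gap before the trade, and $x_t=y_t$ if the trader abstains.

Let $\mathcal G_t$ be generated by the seed, $\xi_1,\dots,\xi_t$ and $\zeta_1,\dots,\zeta_{t-1}$. The gap $y_t$ and the posted schedule are $\mathcal G_t$-measurable, while $\zeta_t$ is independent of $\mathcal G_t$.

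We use the following standard bounds, the second of which follows from [4]:
$$\frac{\phi(u)}{\bar\Phi(u)}\ge u\quad(u\in\mathbb R),\qquad \frac{\phi(u)}{\bar\Phi(u)}\le u+1\ \text{ and }\ \bar\Phi(u)\le\tfrac12e^{-u^2/2}\quad(u\ge0).\tag{1}$$

**Where a trade leaves the pool.** Condition on $\mathcal G_t$, and fix a side with parameters $A,q,w$ and $q>0$. Given a trade on that side, $\zeta_t$ has density at most $\phi(\max(A,0))/q\le w$. By Lemma 1, the map $\zeta_t\mapsto x_t$ does not shrink distances on that side. Hence
$$\text{given a trade on this side, }x_t\text{ has density at most }w.\tag{2}$$
Write $E'$ for expectation under this conditioning. Among densities bounded by $w$, the uniform density on $[-1/(2w),1/(2w)]$ makes $|x_t|$ stochastically smallest. In particular,
$$E'x_t^2\ge\frac1{12w^2}.\tag{3}$$

**The potential.** Define the bounded function
$$\Psi(x)=\log\left(1+\frac1{x^2+s}\right).$$
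It decreases in $|x|$ and is at most $\log(5/4)-2\log|x|$ for $|x|\le1/2$. The same comparison with the uniform density gives
$$E'\Psi(x_t)\le2\log w+4.$$
Put $u=y_t^2+s$. We have $\Psi(y_t)\ge-\log u$ and $q\log(u/q)\le u$. Also $\log q\le-(w-1)^2/2$ by (1). Therefore
$$-q\Psi(y_t)\le u+q\log q\le u-\tfrac12q(w-1)^2.$$
Combining the last two displays,
$$\tfrac14qw^2+q\big(E'\Psi(x_t)-\Psi(y_t)\big)\le u+q\left[\tfrac14w^2+2\log w+4-\tfrac12(w-1)^2\right].$$
The bracket is continuous on $[1,\infty)$ and negative for large $w$. It is therefore at most $C_0/(12w^2)$ for an absolute constant $C_0$. Using (3) and adding the two sides of the market gives
$$\tfrac14h_t+E[\Psi(x_t)\mid\mathcal G_t]-\Psi(y_t)\le2(y_t^2+s)+C_0E[x_t^2\mid\mathcal G_t].\tag{4}$$

**Movement of the external price.** For $d>0$, the second derivative of $\log(x^2+d)$ has absolute value at most $2/d$. Thus $\Psi''\le4/s$, and
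$$E\Psi(y_t)\le E\Psi(x_{t-1})+2s,\qquad Ey_t^2=Ex_{t-1}^2+s^2.$$
Take expectations in (4) and average over $t$. The potential telescopes, leaving
$$H/4\le(C_0+2)r+6s.\tag{5}$$
This proves the theorem. ∎

## B Upper bounds in Theorems 3 and 4

Run Algorithm 1 with $0<\delta\le k$. Let $m_t$ be the center in force at step $t$, and put $M=\sup_tE(m_t-v_t)^2$. Both $m_t$ and the decision to open are $\mathcal G_t$-measurable.

On an open step, $p_t-v_t=(1-k)(m_t-v_t)+k\zeta_t$. On a closed step, $|p_t-m_t|\le\delta$. Hence
$$E(p_t-v_t)^2\le2\delta^2+2M+k^2P(\text{open at }t).$$

A search step with $|m_t-v_t|\le1$ succeeds with conditional probability at least $2\phi(2)\delta/k\ge\delta/(10k)$. An epoch has at most one success, so it contains at most $10k/\delta$ such steps in expectation. By Markov's inequality, it contains at most $NM$ steps with $|m_t-v_t|>1$ in expectation. Since $k\le1$,
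$$\mathcal E\le2\delta^2+3M+\frac{k^2}{N}\left(n+\frac{10k}\delta\right).\tag{6}$$
In both cases below, $\delta\ge\sigma$ and we take $N=\lceil\delta^2/\sigma^2\rceil$. Then $N\sigma^2\le2\delta^2$.

**Without an oracle.** First suppose $k\ge\sqrt\sigma$. Take $\delta=(k\sigma)^{1/3}$ and $n=\lceil\delta^{-2}\rceil$. Then $\sigma\le\delta\le k$ and $n\le N$.

During the first learning phase the center is $v_0$. Afterwards it is a mean of $n$ valuations, each at most $2N$ steps old. Thus $M\le1/n+2N\sigma^2\le5\delta^2$. Also $n+10k/\delta\le12\delta^{-2}$. Since $\delta^6=k^2\sigma^2$, inequality (6) gives
$$\mathcal E\le29(k\sigma)^{2/3}.$$
If $k<\sqrt\sigma$, use the less steep schedules corresponding to $k=\sqrt\sigma$. They give $\mathcal E\le29\sigma$.

**With an oracle.** Take $n=0$ and $\delta=k^{3/5}\sigma^{2/5}\in[\sigma,k]$. Then $M\le N\sigma^2\le2\delta^2$. Since $\delta^5=k^3\sigma^2$, inequality (6) gives $\mathcal E\le18k^{6/5}\sigma^{4/5}$. ∎

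## C Lower bound in Theorem 3

**Information from one step.** Let $D_j=\zeta_j$ if trader $j$ trades. Otherwise let $D_j$ be the mean of a standard normal conditioned to lie in $[-A_j^-,A_j^+]$. Then $E[D_j\mid\mathcal G_j]=0$. We claim that
$$E[D_j^2\mid\mathcal G_j]\le\min(1,2h_j).\tag{7}$$

Condition on $\mathcal G_j$. The bound $1$ is Jensen's inequality. On either side of the market, (1) gives
$$E[\zeta^2;\zeta>A]=A\phi(A)+q\le q\big((w-1)w+1\big)\le qw^2.$$
Thus $E[\zeta_j^2;\text{trade}]\le h_j$. Let $\bar q=q_j^++q_j^-$. If $\bar q>1/2$, then $2h_j>1$ and (7) follows. Otherwise, Cauchy–Schwarz gives
$$ED_j^2=E[\zeta_j^2;\text{trade}]+\frac{(E[\zeta_j;\text{trade}])^2}{1-\bar q}\le\frac{h_j}{1-\bar q}\le2h_j.$$

**Shifting the hidden path.** Fix integers $t\ge N\ge1$. Put $u_j=\max(j-t+N,0)/N$ for $0\le j\le t$, and let $e_t=p_t-v_t$. Consider the translation
$$\zeta_j\mapsto\zeta_j+\theta u_j,\qquad \xi_j\mapsto\xi_j-\theta(u_j-u_{j-1})/\sigma\qquad(1\le j\le t).$$
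It lowers $v_j$ by $\theta u_j$ and leaves every $z_j$ unchanged. An oracle-free policy therefore produces the same $p_t$, and $e_t$ rises by $\theta$.

Decompose the Gaussian vector $(\xi,\zeta)$ into its component along this translation and its independent orthogonal part. Since $e_t$ is affine in the first component, with the slope just computed,
$$E\left[e_t\sum_{j\le t}\left(u_j\zeta_j-\frac{u_j-u_{j-1}}\sigma\xi_j\right)\right]=1.$$

We may replace each $\zeta_j$ here by $D_j$. Indeed, with all other variables fixed, varying $\zeta_j$ inside the no-trade interval changes neither the trading history nor $e_t$. Integrating over $\zeta_j$ first gives $E[e_t\zeta_j]=E[e_tD_j]$.

The sequence $\xi_1,D_1,\xi_2,D_2,\dots$ consists of martingale differences, so its terms are orthogonal. Cauchy–Schwarz now gives
$$Ee_t^2\ge\left(\sum_{j=t-N+1}^tED_j^2+\frac1{N\sigma^2}\right)^{-1}.$$
Average over $t$, and use (7) and the convexity of $u\mapsto1/u$. For every $N\ge1$,
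$$\mathcal E\left(N\min(1,2H)+\frac1{N\sigma^2}\right)\ge1.\tag{8}$$

**Choosing the window.** Taking $N=\lceil1/\sigma\rceil\le2/\sigma$ in (8) gives $\mathcal E\ge\sigma/3$.

Next take $N=\lceil2\mathcal E/\sigma^2\rceil$. By the bound just proved, $N\le5\mathcal E/\sigma^2$, so (8) gives $\sigma^2\le20\mathcal E^2H$. Theorem 2 and $\sigma/k\le3\mathcal E/k^2$ give $H\le C\mathcal E/k^2$. Hence $\mathcal E^3\ge ck^2\sigma^2$. ∎

## D Lower bounds in Theorem 4

A pool that stays near a random walk must often be moved close to it. For $\delta>0$, define
$$\nu(\delta)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TP(\text{trade at }t,\ |x_t|<\delta).$$

**Lemma 7.** *For any law of trader noise, if $\delta^2\ge6r+3s^2$, then $\nu(\delta)\ge s^2/\delta^2$.*

*Proof.* Let $Q(x)=(1-x^2/\delta^2)^2$ and $B(x)=Q(x)\mathbf 1_{\{|x|<\delta\}}$. The function $Q-B=\max(x^2/\delta^2-1,0)^2$ is convex. By Jensen's inequality,
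$$EB(x-s\xi)-B(x)\le EQ(x-s\xi)-Q(x)=-\frac{2s^2}{\delta^2}+\frac{s^2(6x^2+3s^2)}{\delta^4}.$$
A trade raises $B$ by at most one, and only if it ends in $(-\delta,\delta)$. Since $B$ is bounded, averaging over time gives
$$0\le-\frac{2s^2}{\delta^2}+\frac{s^2(6r+3s^2)}{\delta^4}+\nu(\delta)\le\nu(\delta)-\frac{s^2}{\delta^2}.\qquad∎$$

By (2), $\nu(\delta)\le2\delta H$. Take $\delta^2=6(r+s)$. Lemma 7 and (5) give
$$s^2\le2\delta^3H\le C(r+s)^{5/2}.$$
Thus $r\ge cs^{4/5}-s$. For $s$ below an absolute constant $s_0>0$, this yields $r\ge cs^{4/5}$ with a smaller $c$.

For $s\in[s_0,1]$, a cruder bound suffices. Condition on $\mathcal G_t$. If the trader abstains with probability at least $1/2$, then $E[x_t^2\mid\mathcal G_t]\ge y_t^2/2$. Otherwise some side has $q\ge1/4$ and hence $w\le2$, so (3) gives $E[x_t^2\mid\mathcal G_t]\ge1/192$. Since $P(|y_t|\ge s/2)\ge1/2$, we obtain $r\ge s^2/384$.

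Therefore $r\ge cs^{4/5}$ for all $s\le1$, which is the first claim. The second follows from $\rho\le H\le C(r+s)$ and $s\le s^{4/5}\le Cr$. ∎

## E Proof of Theorem 5

Here $k=1$, $s=\sigma$ and $r=\mathcal E$.

**Lower bound for fees.** Keep the definitions of $h_t$ and $H$ in terms of the normal law. Call step $t$ *exposed* if $\min(A_t^+,A_t^-)\le0$. An arbitrageur can trade only at an exposed step.

At such a step some side has $q\ge1/2$ and $w=1$, so (3) gives $E[x_t^2\mid\mathcal G_t]\ge(1-\alpha)/24$. The upper long-run expected frequency $\varepsilon$ of exposed steps therefore satisfies
$$\varepsilon\le\frac{24\mathcal E}{1-\alpha}.$$

Inequality (4) holds conditionally on the trader being noisy. An arbitrageur raises $\Psi$ by at most $\Psi(0)=\log(1+1/\sigma)$. The derivation of (5) now gives
$$\tfrac14(1-\alpha)H\le(C_0+2)\mathcal E+6\sigma+\varepsilon\log(1+1/\sigma).$$
If $\mathcal E>\sigma$, there is nothing to prove. Otherwise $H=O_\alpha(\sigma\log(1/\sigma))$, and Lemma 7 applies with $\delta=3\sqrt\sigma$. Counting noisy traders and arbitrageurs separately,
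$$\frac\sigma9\le\nu(\delta)\le2\delta H+\varepsilon\le O_\alpha\big(\sigma^{3/2}\log(1/\sigma)\big)+\frac{24\mathcal E}{1-\alpha}.$$
Hence $\mathcal E=\Omega_\alpha(\sigma)$ for every informed policy.

**Recognizing accurate valuations.** For $j\ge3$, let $S_j$ be the event that $z_{j-1}$ and $z_{j-2}$ both lie within $4\sigma$ of $z_j$. It depends only on $\xi_{j-1},\xi_j,\zeta_{j-2},\zeta_{j-1},\zeta_j$. We have
$$P(S_j)\ge\theta:=\alpha^3/2,\qquad E[\zeta_j^2;S_j]\le C\sigma^2.\tag{9}$$

For the first bound, condition on three arbitrageurs and apply Chebyshev's inequality. For the second, there are two cases. If trader $j-i$ is an arbitrageur for some $i\in\{1,2\}$, then $S_j$ implies $|\zeta_j|\le4\sigma+|v_j-v_{j-i}|$. If both are noisy, then $S_j$ has probability at most $(8\sigma\phi(0))^2$ given $\zeta_j$ and the price path.

**Upper bound for fees.** Charge zero fees for three steps at a time, until a triple ending at some step $j$ satisfies $S_j$. Then close for $N=\lceil1/\sigma\rceil$ steps, and repeat. This policy is oracle-free.

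Since $x_t=\zeta_t$ on open steps, the cycles are independent and identically distributed. By Wald's identity, the expected total squared error of an open phase is at most $3/\theta$. By (9), the gap at closing has second moment at most $C\sigma^2/\theta$. The renewal–reward theorem gives
$$\mathcal E\le\frac3{\theta N}+\frac{C\sigma^2}\theta+N\sigma^2=O_\alpha(\sigma).$$

**Adaptive curves.** Charge no fee, and reset $p_t$ to $z_J$, where $J\le t$ is the last index at which $S_J$ occurred. If there is none, take $J=0$, with $z_0=\zeta_0=0$ and $S_0$ the sure event.

Let $F_j$ be the event that none of $S_{j+3},S_{j+6},\dots$ occurs by time $t$. It is independent of $(\zeta_j,S_j)$ and has probability at most $(1-\theta)^{\lfloor(t-j)/3\rfloor}$. Also $\{J=j\}\subseteq S_j\cap F_j$. By (9) and Cauchy–Schwarz,
$$E(z_J-v_t)^2\le\sum_{j\le t}\left[2C\sigma^2P(F_j)+2\sqrt3\,(t-j)\sigma^2\sqrt{P(F_j)}\right]=O_\alpha(\sigma^2).$$

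Conversely, even an estimator that is told $v_{t-1}$, $z_t$ and the trader's type has error at least $(1-\alpha)\sigma^2/(1+\sigma^2)$. ∎

## F Proof of Theorem 6

Put $L=\log(1/\sigma)$. Here $x_t=\Pi_t(y_t)$, where $\Pi_t$ is the projection onto $[\zeta_t-\gamma,\zeta_t+\gamma]$.

**Contraction.** For $y<y'$, the difference $\Pi_ty'-\Pi_ty$ is the length of $[y,y']\cap[\zeta_t-\gamma,\zeta_t+\gamma]$. If $y+y'\le0$, this length is at most $(y'-y)/2$ whenever $\zeta_t\ge\gamma$. The other case is symmetric. Thus
$$E(\Pi_ty-\Pi_ty')^2\le\left(1-\tfrac34\bar\Phi(\gamma)\right)(y-y')^2.\tag{10}$$
In particular, $\mathcal E$ is unchanged if $x_0$ is replaced by an independent variable with finite second moment.

**The tail recursion.** Put $\kappa(u)=\bar\Phi(\gamma+u)+\bar\Phi(\gamma-u)\le1$ and $G(u)=\bar\Phi(\gamma+u)/\kappa(u)$. The projection interval lies above $u$, lies below $u$, or contains $u$. These three cases give
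$$P(x_t>u)=\kappa(u)G(u)+(1-\kappa(u))P(y_t>u).\tag{11}$$
So $G$ is the tail function of a symmetric law that is stationary when $\sigma=0$. Moreover,
$$\frac1{G(u)}=1+\exp\int_{\gamma-u}^{\gamma+u}\frac{\phi(\ell)}{\bar\Phi(\ell)}\,d\ell.$$
By (1),
$$G(u)\le\frac1{1+e^{2\gamma u}}\quad(u\ge0),\qquad G(u)\ge\Lambda(u):=\frac1{1+e^{2(\gamma+1)u}}\quad(0\le u\le\gamma).\tag{12}$$

**Upper bound.** Since $\int_0^\infty u(1+e^u)^{-1}du=\pi^2/12$, the law with tail $G$ has second moment
$$\int_0^\infty4uG(u)\,du\le\frac{\pi^2}{12\gamma^2}.$$
Couple $x_t$ to a stationary chain $\tilde x_t$ that has $\sigma=0$ and uses the same projections. By (10),
$$\limsup_tE(x_t-\tilde x_t)^2\le\frac{4\sigma^2}{3\bar\Phi(\gamma)}.$$
Take $\gamma=2\sqrt L-2$. Since $\bar\Phi(\gamma)\ge\phi(\gamma+1)$, the right side is $O(e^{-2\sqrt L})=o(1/L)$. The triangle inequality for root mean squares gives $\mathcal E\le(1+o(1))\pi^2/(48L)$.

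**A comparison that holds for every $\sigma$.** Let $\gamma>0$, and put $U(u)=\max(\Lambda(u)-\Lambda(\gamma),0)$ for $u>0$. This function is convex and nonincreasing. It is therefore the tail of a symmetric unimodal variable $X$, which has an atom at zero. By (12), $U\le G$.

Start the chain from the law with tail $G$, so that every $x_t$ is symmetric. We show by induction that $P(x_t>u)\ge U(u)$ for all $u>0$. This holds at $t=0$. If it holds at $t-1$, then
$$P(|y_t|>u)\ge P(|X-\sigma\xi_t|>u)\ge P(|X|>u).$$
The first inequality holds because $P(|x-\sigma\xi_t|>u)$ increases with $|x|$. The second holds because, among intervals of a given length, a symmetric unimodal law gives most mass to the centered one. Equation (11) completes the induction. Consequently,
$$\mathcal E\ge\int_0^\gamma4u\big(\Lambda(u)-\Lambda(\gamma)\big)\,du\sim\frac{\pi^2}{12\gamma^2}\qquad(\gamma\to\infty).\tag{13}$$

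**Lower bound.** Fix $\epsilon\in(0,1)$. Choose $\gamma_0$ so that the integral in (13) is at least $(1-\epsilon)\pi^2/(12\gamma^2)$ for all $\gamma\ge\gamma_0$. There are three ranges.

- If $\gamma\le\gamma_0$, equation (11) gives $P(x_t>1)\ge\bar\Phi(\gamma_0+1)$. So $\mathcal E$ is bounded below independently of $\sigma$.
- If $\gamma_0\le\gamma\le2\sqrt L+1$, then $\mathcal E\ge(1-\epsilon)\pi^2/\big(12(2\sqrt L+1)^2\big)$.
- If $\gamma>2\sqrt L+1$, then $\nu(1)\le2\bar\Phi(\gamma-1)<\sigma^2$ by (1). Lemma 7 with $\delta=1$ then forces $6\mathcal E+3\sigma^2>1$.

Letting $\sigma\to0$ and then $\epsilon\to0$ gives $\inf_\gamma\mathcal E\ge(1-o(1))\pi^2/(48L)$. ∎
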